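# On Detection With Nonlinear Partial Information In The Gaussian Setup: A Two-Thirds Law For Polynomial Hashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In detection with partial information, a Gaussian codeword is sent over an additive Gaussian channel to a receiver that knows only $m$ real numbers about each codeword. Özyeşil, Mıhçak and Altuğ optimized these numbers over linear transforms. We let them be arbitrary polynomials of degree $d$. For fixed $m$, a fixed bound on the signal-to-noise ratio and a fixed error probability, we show that the largest decodable codebook, over all signal lengths and covariances, has $\exp(d^{2/3+o(1)})$ codewords. The converse holds for the MAP detector with hash values of infinite precision. It rests on a second result, valid for every measurable hash. Suppose that the detector's acceptance regions are defined by $D$ polynomials of degree $D$ and contain the correct hash with probability at least $1/2$. Then the false-acceptance probability is at least $D^{-O(1)}$, with an exponent depending only on $m$ and the signal-to-noise ratio.

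## I. Introduction

In this paper, we ask how much is gained by making the partial information of [1] nonlinear. In that setup, the transmitter holds a Gaussian codebook, and the receiver holds only a dimensionality-reduced version $z_i\in\mathbb R^m$ of each codeword $x_i\in\mathbb R^n$. The analysis in [1] takes $z_i=Tx_i$ and finds matrices $T$ that minimize the expected Chernoff bound. Both applications proposed there allow more general maps:

- In robust signal hashing, the content owner is free to extract nonlinear features.
- For a receiver with limited memory, the cost is the number of stored values, however they were computed.

Some restriction on the map is needed, since the digits of one real number can hold a whole codeword. We restrict the polynomial degree $d$, so that [1] is the case $d=1$.

Earlier work constrains the partial information in other ways. It is a memoryless perturbation of the codeword in [2], and it has a bounded number of bits in [3], [4]. A bound on bits says nothing about exact real values, which can be very powerful: logarithmically many adaptive continuous measurements recover a vector to any accuracy [5]. For one polynomial, an information bound of order $d\log d$ can be assembled from the Poincaré inequality, the Carbery–Wright inequality [6] and Kane's surface area bound [7]. Several polynomials are harder, because they may be nearly algebraically dependent. Dimension-free regularity estimates for their joint law, under a quantitative nondegeneracy condition, appear in [8]. We know of no earlier information bound that is sublinear in $d$ and uniform in $n$, even for $m=1$.

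The contributions are the following:

- For an **arbitrary hash**, we lower bound the false-acceptance probability of every detector whose acceptance regions have bounded algebraic complexity (Theorem III.1 and Corollary III.1).
- For a **polynomial hash and an arbitrary detector**, we prove two bounds:
  - If $m\log(2m)=o(\log d)$, the logarithm of the size of a decodable codebook exceeds the mutual information of the best linear transform by at most $d^{2/3+o(1)}$. This is uniform in $n$ and in both covariances (Theorem IV.1).
  - At a fixed signal-to-noise ratio and error probability, a hash for sufficiently long white signals supports $\exp(cmd^{2/3})$ codewords (Theorem IV.2).

The exponent $2/3$ is therefore exact for each fixed $m$.

Sec. II gives the notation and the problem. Sec. III treats arbitrary hashes, Sec. IV treats polynomial hashes, and Sec. V concludes. The longer proofs are in the appendices.

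## II. Notation and Problem Statement

### A. Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Hermitian norm. The transpose $u^T$ involves no conjugation. The letter $C$ denotes absolute constants, which may change from line to line. A standard complex Gaussian has independent $\mathcal N(0,1)$ real and imaginary parts.

Throughout, $X\sim\mathcal N(0,I_n)$. For $0<v\le1$, its *noisy copy* is
$$X_v=(1-v)X+\sqrt{1-(1-v)^2}\,\xi ,$$
where $\xi$ is an independent copy of $X$.

For a polynomial map $f:\mathbb R^n\to\mathbb R^m$ with derivative matrix $f'$, let $J_f=\det(f'f'^T)^{1/2}$. This is the norm of the vector of $m\times m$ minors of $f'$. We call $f$ *regular* if $J_f\not\equiv0$. In that case $J_f(X)>0$ almost surely, and $f(X)$ has a density.

**Definition II.1.** A subset of $\mathbb R^p$ has *complexity at most* $D$, where $D\ge2$, if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$.

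Descriptions of random sets are assumed measurable. We use three standard facts [10].

- **(F1)** Let a formula have $p$ free variables, $k$ quantified variables in at most two blocks, and a quantifier-free part of complexity at most $D$. Then it defines a set of complexity at most $D^{Cpk^2}$.
- **(F2)** The sign conditions of $D$ polynomials of degree at most $D$ on $\mathbb R^p$ have at most $D^{Cp}$ connected components in total.
- **(F3)** (Thom's lemma.) If a finite family of univariate polynomials is closed under differentiation, each of its sign conditions defines an interval, possibly empty or a point.

### B. Problem Statement

The codewords $x_1,\dots,x_L\sim\mathcal N(0,\Sigma_x)$ are independent. A uniformly chosen one is sent, and the output is $y=x_i+e$ with independent noise $e\sim\mathcal N(0,\Sigma_e)$. Both covariances are positive definite. The receiver knows $y$, the hash $f:\mathbb R^n\to\mathbb R^m$, and the exact values $f(x_1),\dots,f(x_L)$. We write $P_e$ for the error probability of the MAP detector, averaged over the codebook.

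Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $\Sigma_e^{-1}\Sigma_x$, and put $s_i=0$ for $i>n$. Linear changes of coordinates preserve degrees. We may therefore write the transmitted codeword, the output and the hash value as
$$X,\qquad Y=\operatorname{diag}(\sqrt{s_i})X+\mathcal N(0,I_n),\qquad Z=f(X).$$
The optimal transform of [1] keeps the first $m$ coordinates of $X$. Its expected Chernoff bound is $\frac12\prod_{i\le m}(1+s_i/2)^{-1/2}$, and its mutual information $I(Z;Y)$ is
$$\mathcal C_m=\tfrac12\sum_{i\le m}\log(1+s_i).$$

**Definition II.2.** For $s>0$ and $0<\delta<1$, let $L^*(m,d,s,\delta)$ be the supremum of the $L$ for which $P_e\le\delta$ is attained by some $n$, some covariances with $s_1\le s$, and some hash consisting of $m$ polynomials of degree at most $d$.

## III. Detection Of Bounded Complexity With Arbitrary Partial Information

Consider a detector that forms a set $S\subset\mathbb R^m$ from its observation and accepts the hash values in $S$. We bound only the complexity of $S$. The hash, and the dependence of $S$ on the observation, are arbitrary.

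**Theorem III.1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be Borel, and let $Z=f(X)$. Let $\omega=(X_v,H)$, where $H$ is independent of $(X,X_v)$. Let $S(\omega)\subset\mathbb R^m$ have complexity at most $D$, and put $\pi(z)=\Pr[z\in S(\omega)]$. Then, for $0<\epsilon\le1/2$,*
$$\Pr\big[\pi(Z)<e^{-\Lambda}\big]\le\Pr[Z\notin S(\omega)]+\epsilon,\qquad 
\Lambda=\frac{(2m)^{Cm}}{\epsilon v}\log\frac{D}{\epsilon v}. \tag{3.1}$$

*Proof:* See Appendix I.

**Corollary III.1.** *In the setup of Sec. II-B, let $f$ be Borel. Let $S(Y)$ have complexity at most $D$, with $\Pr[Z\in S(Y)]\ge1/2$. Then the hash $Z'$ of an independent codeword satisfies*
$$\Pr[Z'\in S(Y)]\ \ge\ \big(D(1+s_1)\big)^{-(2m)^{Cm}(1+s_1)} .$$

*Proof:* Take $1-v=\sqrt{s_1/(1+s_1)}$, so that $1/v\le2(1+s_1)$. Then $Y$ can be generated from $X_v$ and independent noise $H$. The left side equals $\mathrm E\,\pi(Z)$, which is at least $e^{-\Lambda}/4$ by (3.1) with $\epsilon=1/4$. ∎

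**Remark III.1.** When $S$ is a single point, a bound of this kind is the classical small-set expansion consequence of hypercontractivity [11]. Sets that cross one another, such as thin tubes around curves, define no common label to which that argument applies. Appendix I replaces the label by a nested sequence of random cells.

## IV. Optimal Polynomial Operators

We now remove the restriction on the detector and bound the degree of the hash. For $d\ge3$, define
$$\eta=\sqrt{\frac{m\log(2m)+\log\log d}{\log d}} .$$
In Propositions IV.1 and IV.2 and in Theorem IV.1, the map $f$ has degree at most $d$, and $\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$. This forces $d$ to be large.

The idea of the converse is to construct sets of small complexity and small volume that contain $Z$. Theorem III.1 then shows that the law of $Z$ cannot be widely spread. The sets come from evaluating $f$ at complex points.

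**Definition IV.1.** For $\theta\in\mathbb C^N$ with $\|\theta\|\le1/2$, let $u(\theta)=(\sqrt{1-\theta^T\theta},\ \theta)$, using the principal root. For $y\in\mathbb R^n$, $H\in\mathbb R^{n\times N}$ and $\rho\le1/2$, the *slice image* is
$$S_\rho(y,H)=\mathbb R^m\cap\big\{f\big([\,y\ \ H\,]\,u(\theta)\big):\ \|\theta\|\le\rho\big\}.$$

**Proposition IV.1.** *Let $f$ be regular and $v=d^{-2/3}$. There are $m\le N\le d^{C\eta^2}$ and $\rho\le d^{-1/3+C\eta}$ such that, for an independent standard Gaussian $H\in\mathbb R^{n\times N}$,*
$$\Pr[Z\notin S_\rho(X_v,H)]\le C(\log d)^{-3/2}.$$

*Proof:* See Appendix II.

**Proposition IV.2.** *Let $f$ be regular, and let $p(z)$ and $p(z|y)$ be the density of $Z$ and its conditional density given $Y$. For a suitable absolute constant $C$, put $T=\exp(\mathcal C_m+d^{2/3+C\eta})$. Then*
$$\Pr\big[p(Z|Y)>T\,p(Z)\big]\le1/\log d .$$

*Proof:* See Appendix III.

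**Remark IV.1.** The exponent comes from balancing two costs. A slice of radius about $\sqrt v$ inflates the Jacobian by a factor of about $e^{d\sqrt v}$, while Theorem III.1 costs about $e^{1/v}$. The two agree at $v=d^{-2/3}$.

**Theorem IV.1.** *Suppose $\eta\le\eta_0$, and let $T$ be as above. For every $n$, $\Sigma_x$, $\Sigma_e$, $L$ and every polynomial hash $f:\mathbb R^n\to\mathbb R^m$ of degree at most $d$,*
$$1-P_e\le\frac TL+\frac1{\log d}.$$
*For $L=2$, moreover, $P_e\ge1/(8T)$.*

*Proof:* First let $f$ be regular. Let $\mathrm E_0$ denote expectation with $Y$ independent of the hash values $Z_1,\dots,Z_L$, and put $\ell_i=p(Z_i|Y)/p(Z_i)$. By Proposition IV.2,
$$1-P_e=\frac1L\mathrm E_0\max_i\ell_i\le\frac TL+\mathrm E_0\big[\ell_1 1\{\ell_1>T\}\big]\le\frac TL+\frac1{\log d}.$$
For $L=2$, use $\min(\ell_1,\ell_2)\ge\min(\ell_1,T)\min(\ell_2,T)/T$. Independence given $Y$ and Jensen's inequality yield
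$$P_e=\tfrac12\mathrm E_0\min(\ell_1,\ell_2)\ge\frac{\big(\mathrm E_0\min(\ell_1,T)\big)^2}{2T}\ge\frac{(1-1/\log d)^2}{2T}\ge\frac1{8T}.$$

For general $f$, append $m$ Gaussian coordinates $x'$ with $s_i=0$, which the proof of Proposition IV.2 permits. The map $f(x)+ax'$ is regular for $a\ne0$. The MAP success probability is the supremum over continuous randomized rules, and the success probability of each such rule is continuous in $a$. Both bounds therefore pass to $a=0$. ∎

**Theorem IV.2.** *For $s>0$ and $0<\delta<1$, there are $c>0$ and $d_0$ such that $L^*(m,d,s,\delta)\ge\exp(cmd^{2/3})$ for all $m\ge1$ and $d\ge d_0$.*

*Proof:* See Appendix IV.

**Theorem IV.3.** *For fixed $m\ge1$, $s>0$ and $0<\delta<1$,*
$$\log L^*(m,d,s,\delta)=d^{2/3+o(1)}\qquad\text{as }d\to\infty .$$

*Proof:* Here $\eta\to0$ and $\mathcal C_m\le\frac m2\log(1+s)$. For large $d$, Theorem IV.1 shows that $P_e\le\delta$ implies $L\le2T/(1-\delta)$. Theorem IV.2 gives the lower bound. ∎

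**Remark IV.2.** The gain from nonlinearity is costly for the receiver. Fix $m$ and $s$. By Corollary III.1, acceptance regions with detection probability $1/2$ and false-acceptance probability $\exp(-cd^{2/3})$ must have complexity $\exp(\Omega(d^{2/3}))$, whatever hash is used.

## V. Conclusions

We have determined the power of the degree that governs detection with polynomial partial information. With a fixed number of stored values and a bounded signal-to-noise ratio, degree $d$ supports $d^{2/3+o(1)}$ nats. With acceptance regions of bounded complexity, the false-acceptance probability stays bounded below for every hash.

Two questions remain open. Our converse requires $m\log(2m)$ to be small compared with $\log d$, and we do not know whether $md^{2/3}$ is the correct order for larger $m$. We also do not know whether the bound for $L=2$ in Theorem IV.1 is tight.

## Appendix I: Proof of Theorem III.1

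A *view* of order $r$ and weight $\beta$ is a random element $V=(\omega_1,\dots,\omega_r,a)$, with $a$ in a finite set, whose conditional law given $X$ is at most $\beta$ times a *reference law*. Under the reference law, the $\omega_i$ are conditionally independent copies of $\omega$, and $a$ is independent and uniform. Distinct views are drawn conditionally independently given $X$. We use three operations, none of which changes the law of $X$:

- Appending a label with $\ell$ possible values multiplies the weight by $\ell$.
- Conditioning on an event of probability $b$ given $X$ multiplies the weight by $1/b$.
- Joining views adds their orders and multiplies their weights.

Write $Z^j=(Z_1,\dots,Z_j)$ for the first $j$ coordinates of $Z$. Let $e_0=0$ and $e_j=Cj(e_{j-1}+1)$, so that $e_m\le(2m)^{Cm}$. The induction below follows the pattern of cylindrical algebraic decomposition [10].

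**Lemma A.1.** *Let $V$ have order $r$ and weight $\beta$. Let $K_0=K_0(V)\subset\mathbb R^j$ have complexity at most $D$ and contain $Z^j$ almost surely. Then, for $t\ge1$, there are views $V_t$ of order $(2^{j+1}-2)r$ and weight $(\beta Dt)^{e_j}$, and sets $K_t=K_t(V_t)$ containing $Z^j$ almost surely, such that*
$$\Pr[K_t\not\subset K_{t'}]\le t^{-2}\qquad(0\le t'<t).$$

*Proof:* The case $j=0$ is trivial. Let $j\ge1$.

*Intervals.* Close the polynomials defining $K_0$ under $\partial/\partial z_j$. Append to $V$ the index, among the nonempty sign conditions, of the one containing $Z^j$. By (F2), the resulting view $W$ has weight $\beta D^{Cj}$.

This sign condition is contained in $K_0$. By (F3), its fiber $I_W(z)$ over each $z\in\mathbb R^{j-1}$ is an interval. Put
$$I_W^+(z)=I_W(z)+(-\infty,0],\qquad I_W^-(z)=I_W(z)+[0,\infty).$$
Then $I_W=I^+_W\cap I^-_W$.

*Ranks.* Fix $X$ and a sign. The possible sets $I^\pm_W(Z^{j-1})$ are totally ordered by inclusion. Break ties with an independent uniform variable, and let $\tau^\pm$ be the conditional probability that an independent copy precedes $W$.

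Given $X$, the $k$th moment of $\tau^\pm$ is the probability that $W$ is last among $k+1$ copies, which is $1/(k+1)$. Hence $\tau^\pm$ is uniform on $[0,1]$ given $X$. A strictly smaller rank implies inclusion of the corresponding sets.

For $t\ge1$, let $W_t^\pm$ be a copy of $W$ conditioned on
$$\frac1{8(t+1)^2}<\tau^\pm\le\frac1{8t^2}.$$
Its conditional law is at most $16t^3$ times that of $W$. Put $W_0^+=W_0^-=W$.

*Projection.* For two copies $W,W'$, consider the two statements $I_W^+(z)\subset I_{W'}^+(z)$ and $I_W^-(z)\subset I_{W'}^-(z)$. Let $B(W,W')$ be the set of $z\in\mathbb R^{j-1}$ at which each has the same truth value as at $Z^{j-1}$.

This set contains $Z^{j-1}$. Each statement needs two quantified variables, so the set has complexity at most $D^{Cj}$ by (F1). It is a function of the view formed by $W$, $W'$ and the two truth values. The induction hypothesis, applied to this view, gives views $V'_t$ and sets $K'_t\subset\mathbb R^{j-1}$.

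*Cells.* With $g(t)=64t^4$, define $V_t=(V'_{g(t)},W_t^+,W_t^-)$ and
$$K_t=\big\{(z,z_j):\ z\in K'_{g(t)},\ \ z_j\in I^+_{W_t^+}(z)\cap I^-_{W_t^-}(z)\big\}.$$
The order and weight are as claimed, and $Z^j\in K_t$. The inclusion $K_t\subset K_{t'}$ follows from three events.

1. If $t'\ge1$, we need $K'_{g(t)}\subset K'_{g(t')}$. This fails with probability at most $g(t)^{-2}$.
2. For both signs, we need $I^\pm_{W_t^\pm}(Z^{j-1})\subset I^\pm_{W_{t'}^\pm}(Z^{j-1})$. By the ranks, this holds almost surely if $t'\ge1$. It fails with probability at most $1/(4t^2)$ if $t'=0$.
3. For both signs, we need $K'_{g(t)}\subset B(W_t^\pm,W_{t'}^\pm)$, which carries the inclusions in 2 to every $z\in K'_{g(t)}$. By comparison with unconditioned copies, this fails with probability at most $2(16t^3)^2g(t)^{-2}=1/(8t^2)$.

The three probabilities sum to less than $t^{-2}$. ∎

**Lemma A.2.** *Let $V$ have order $r\ge1$ and weight $\beta$, and let $U-X-V$ be a Markov chain. Then*
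$$I(U;V)\le\Big(1-\frac v{2r}\Big)I(U;X)+2\log\beta .$$

*Proof:* Under the reference law $P^0$, the sum of the $r$ noisy copies is sufficient for $X$. Its coordinatewise correlation $\gamma$ with $X$ satisfies $1-\gamma^2\ge v/r$, so $\gamma\le1-v/(2r)$. Gaussian hypercontractivity [11], in its entropic form [12], states that every joint law $Q$ satisfies
$$\mathrm{KL}(Q_X\|P^0_X)+\mathrm{KL}(Q_V\|P^0_V)\le(1+\gamma)\,\mathrm{KL}(Q_{XV}\|P^0_{XV}).$$
Take $Q$ to be the law of $(X,V)$ given $U$. The last divergence is at most $\mathrm{KL}(Q_X\|P^0_X)+\log\beta$. Rearrange, average over $U$, and use $I(U;V)\le\mathrm E\,\mathrm{KL}(Q_V\|P_V^0)$. ∎

We now prove the theorem. Let $\alpha=\Pr[Z\notin S(\omega)]$. Let $V_0$ consist of $\omega$ and the indicator of $Z\in S(\omega)$. Set $K_0=S(\omega)$ if the indicator is $1$, and $K_0=\mathbb R^m$ otherwise. Apply Lemma A.1 with $j=m$.

Put $t_0=\lceil4/\epsilon\rceil$. For large $M$, form the Markov chain
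$$X^{(M)}\to V_M\to X^{(M-1)}\to V_{M-1}\to\cdots\to V_{t_0}\to X^{(t_0-1)}\to V_0 .$$
Here $X^{(M)}$ is standard Gaussian. Each view is drawn from its conditional law given the preceding point, and each new point is drawn from the posterior of $X$ given the preceding view.

Consecutive views have the joint law used in Lemma A.1. Except with probability $\sum_{t\ge t_0}t^{-2}\le\epsilon/2$, we therefore have
$$\tilde Z:=f(X^{(M)})\in K_M\subset\cdots\subset K_{t_0}\subset K_0 .$$
So the observation $\tilde\omega$ in the last view satisfies $\Pr[\tilde Z\notin S(\tilde\omega)]\le\alpha+\epsilon/2$. The marginal laws of $\tilde Z$ and $\tilde\omega$ are those of $Z$ and $\omega$.

Next, $I(X^{(M)};V_M)=O(\log M)$ when all other parameters are fixed. Indeed, the information density $\iota$ of the reference law is a Gaussian quadratic form plus a constant, so $\mathrm E^0e^{a\iota}<\infty$ for some $a>0$. By Jensen's inequality, a view of weight $\beta$ has
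$$I(X;V)\le\log\beta+\mathrm E\,\iota\le\log\beta+a^{-1}\log(\beta\,\mathrm E^0e^{a\iota}).$$

Put $\gamma=1-v2^{-m-2}$. Lemma A.2 and data processing give
$$I(\tilde Z;\tilde\omega)\le\gamma^{M-t_0}O(\log M)+2e_m\sum_{t\ge t_0}\gamma^{t-t_0}\log(2Dt).$$
For large $M$, this is at most $\lambda:=(2m)^{Cm}v^{-1}\log\frac D{\epsilon v}$.

Finally, apply data processing to the event $\{z\in S(\tilde\omega)\}$ given $\tilde Z=z$. This yields
$$\mathrm E\Big[1\{\tilde Z\in S(\tilde\omega)\}\log\frac1{\pi(\tilde Z)}\Big]\le\lambda+\log2 .$$
Markov's inequality at level $2(\lambda+1)/\epsilon$ proves (3.1). ∎

## Appendix II: Proof of Proposition IV.1

We start with two lemmas. Write $e_0=(1,0,\dots,0)^T$.

**Lemma B.1.** *Let $P$ be a vector-valued polynomial of degree at most $k$ on $\mathbb C^{N+1}$ that is not identically zero on the real unit sphere. Let $O$ be a Haar orthogonal matrix. If $(N+1)\rho\le1/2$, then*
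$$\mathrm E\log\sup_{\|\theta\|\le\rho}\frac{\|P(Ou(\theta))\|}{\|P(Oe_0)\|}\le CkN\rho\log(1/\rho).$$

*Proof:* A scalar trigonometric polynomial of degree at most $k$ factors as $g(t)=ce^{-ikt}\prod_j(e^{it}-w_j)$, with at most $2k$ factors. Let $t$ be uniform on $[0,2\pi]$, and let $\zeta\in\mathbb C$ satisfy $|\zeta|\le Ca$, where $a\le1/2$. Then
$$\mathrm E\log^+\frac{|g(t+\zeta)|}{|g(t)|}\le Cka+\sum_j\mathrm E\log\Big(1+\frac{Ca}{|e^{it}-w_j|}\Big)\le Cka\log\frac1a. \tag{B.1}$$
The same bound holds for vector-valued $g$. Indeed, for a standard complex Gaussian vector $G$, the difference $\log\|g\|-\mathrm E\log|G^Tg|$ is a constant, and the positive part is convex.

Fix $\theta$ with $\|\theta\|\le a:=(N+1)\rho$. Since $u(\theta)^Tu(\theta)=1$, we can write $u(\theta)=e\cosh\tau+ie'\sinh\tau$ with real orthonormal $e,e'$. Both $\tau$ and the angle between $e$ and $e_0$ are at most $Ca$. Thus $u(\theta)$ is reached from $e_0$ by a real rotation followed by a rotation through the angle $i\tau$.

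By Haar invariance, (B.1) applies to each rotation. Hence $\mathrm E\,\psi(\theta)\le Cka\log(1/a)$, where
$$\psi(\theta)=\log^+\big(\|P(Ou(\theta))\|/\|P(Oe_0)\|\big).$$
The function $\psi$ is nonnegative and subharmonic on $\mathbb C^N$. Apply the mean value inequality on balls of radius $N\rho$. The supremum of $\psi$ on $\|\theta\|\le\rho$ is then at most $(1+1/N)^{2N}$ times its average on $\|\theta\|\le a$. Taking expectations finishes the proof. ∎

Let $N\ge m$, let $U=[\,U_0\ \ H\,]$ be a standard Gaussian $n\times(N+1)$ matrix, and put $F(u)=f(Uu)$. Let $\Omega(u)$ be the vector of maximal minors of the matrix with rows $u^T$ and $F'(u)$. It has degree at most $md$, and almost surely
$$\|\Omega(e_0)\|^2=\det\big(f'(U_0)HH^Tf'(U_0)^T\big)>0. \tag{B.2}$$
Replacing $U$ by $UO$ preserves its law and turns $\|\Omega(u)\|$ into $\|\Omega(Ou)\|$. For $(N+1)\rho\le1/2$, Lemma B.1 therefore gives
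$$\mathrm E\log\sup_{\|\theta\|\le\rho}\frac{\|\Omega(u(\theta))\|}{\|\Omega(e_0)\|}\le CmdN\rho\log(1/\rho). \tag{B.3}$$

The next lemma says that a nearby complex fiber is easy to hit. See [9] for a related statement about tubes.

**Lemma B.2.** *Let $b,c\in\mathbb C^n$ and $r\ge\sqrt{2m+2}\,\|b-c\|$, with $r>0$. Let $G\in\mathbb C^{n\times(m+1)}$ be standard Gaussian. With probability at least $1/(3(2m+2)^2)$, there is $\theta\in\mathbb C^{m+1}$ with $\|\theta\|\le r$ and $f(c+G\theta)=f(b)$.*

*Proof:* We use the Alexander–Taylor–Ullman theorem [13]. It states that, for a one-dimensional analytic subvariety of a ball of radius $r$ passing through the center, the areas of the coordinate projections sum to at least $\pi r^2$. Multiplicities are not counted.

The set $\{\theta:f(b+G\theta)=f(b)\}$ is defined by $m$ equations in $m+1$ variables, so it contains a curve through $0$. By symmetry, its part in the ball of radius $r$ has a first projection of expected area at least $\pi r^2/(m+1)$.

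Discard the disc $|t|^2<r^2/(2m+2)$. By Fubini's theorem, some fixed $t$ outside this disc lies in the projection with probability at least $1/(2m+2)$. Let $\mathcal A$ be this set of matrices $G$.

Let $\Delta$ be the matrix with first column $(b-c)/t$ and all other columns zero. Its Frobenius norm is at most $1$. If $\theta_1=t$, then $c+(G+\Delta)\theta=b+G\theta$. So every matrix in $\mathcal A+\Delta$ has the required property. The Gaussian shift formula and the Cauchy–Schwarz inequality give $\Pr[\mathcal A+\Delta]\ge e^{-1}\Pr[\mathcal A]^2$. ∎

Put $\epsilon=(\log d)^{-2}$. Call a factor *moderate* if it is at most $d^{C\eta^2}$. Thus $(2m)^{Cm}$, $\log d$ and $1/\epsilon$ are moderate. Let $\mathcal H(v,\rho,N,\alpha)$ be the statement
$$\Pr[Z\notin S_\rho(X_v,H)]\le\alpha,$$
where $H$ is an independent standard Gaussian matrix with $N$ columns.

*Step 1: very small noise.* We prove $\mathcal H(v_0,\rho_0,m,2\epsilon)$ with $v_0=d^{-4}$ and $\rho_0/\sqrt{v_0}$ moderate.

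Take $U=[X\ U_1\cdots U_{m+1}]$. With suitable signs, the minors $\Omega(u)$ form a vector field on $\mathbb R^{m+2}$ that is orthogonal to $u$ and to the rows of $F'(u)$. Its flow therefore preserves both the sphere and $F$.

The line spanned by $\Omega(e_0)$ is uniformly distributed in $e_0^\perp$. Rescale $\Omega$ by a constant so that $\|\Omega(e_0)\|=1$ and $\Omega_1(e_0)\ge0$. Except with probability $\epsilon$, we have $\Omega_1(e_0)\ge a:=\epsilon/(C\sqrt m)$.

Put $r=d^{-3/2}$. By (B.3) and Markov's inequality, except with probability $\epsilon$ we have $\|\Omega(u(\theta))\|\le3$ for all $\|\theta\|\le r$. The Schwarz lemma then gives
$$\|\Omega(u(\theta))-\Omega(e_0)\|\le4\|\theta\|/r .$$

Let $\cos\phi=1-v_0$, and follow the flow $\dot u=\Omega(u)$ from $e_0$. While $\|u-e_0\|\le ar/16$, the speed is at most $2$, and $u_1-u_0\tan\phi$ increases at rate at least $a/2$. This quantity starts at $-\tan\phi$. It therefore vanishes at a point within distance $\rho_0:=4a^{-1}\tan\phi$ of $e_0$, since $\rho_0<ar/16$.

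At that point $F(u)=f(X)$ and
$$Uu=\Big(1-\sum_{i\ge2}u_i^2\Big)^{1/2}(X\cos\phi+U_1\sin\phi)+\sum_{i\ge2}u_iU_i .$$
The vector $X\cos\phi+U_1\sin\phi$ is a noisy copy $X_{v_0}$, so the claim follows with $H=[U_2\cdots U_{m+1}]$.

*Step 2: increasing the noise.* Suppose $\mathcal H(v,\rho,N,\alpha)$ holds with $N$ moderate. Let $1\le A\le d^2$ and $v'=A^2v\le1$. We prove $\mathcal H(v',\rho',N',\alpha+3\epsilon)$ with
$$N'\le N+Cm^3\log(1/\epsilon),\qquad\rho'=BA(\sqrt{v'}+\rho), \tag{B.4}$$
where $B\ge1$ is moderate, provided that $\rho'\le1/2$.

Write
$$X=\sqrt{1-v'}\,W+\sqrt{v'}\,\xi,\qquad X_v=\sqrt{1-v'}\,W+\sqrt{v'}\,\zeta .$$
Here $W,\xi,\zeta$ are standard Gaussian, $W$ is independent of $(\xi,\zeta)$, and $\zeta$ is a noisy copy of $\xi$ with parameter $A^{-2}$.

By (F1), the logarithm of the complexity of $S_\rho$ is moderate. Apply Theorem III.1 conditionally on $W$, with source $\xi$. Its $\Lambda$ is a moderate multiple of $A^2$. Except with probability $\alpha+\epsilon$ over $(W,\xi)$, the set
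$$\mathcal A=\big\{(\zeta,H):\ Z\in S_\rho(\sqrt{1-v'}\,W+\sqrt{v'}\,\zeta,\ H)\big\}$$
has standard Gaussian measure at least $e^{-\Lambda}$.

Now draw $(\zeta,H)$ afresh, independently of $(W,\xi)$. Then $y=\sqrt{1-v'}\,W+\sqrt{v'}\,\zeta$ is a noisy copy $X_{v'}$. By Gaussian isoperimetry [14], except with probability $\epsilon$ the pair $(\zeta,H)$ lies within distance $\sqrt{2\Lambda}+\sqrt{2\log(1/\epsilon)}\le3\sqrt\Lambda$ of $\mathcal A$. Hence there are $\theta$ with $\|\theta\|\le\rho$ and $b\in\mathbb C^n$ such that
$$f(b)=Z,\qquad\|b-c\|\le3\sqrt\Lambda\,(2\sqrt{v'}+\rho),\qquad\text{where }c=[\,y\ \ H\,]u(\theta).$$

Draw $\lceil Cm^2\log(1/\epsilon)\rceil$ independent matrices $G$ as in Lemma B.2. Except with probability $\epsilon$, one of them satisfies $f(c+G\theta')=Z$ for some $\theta'$ with $\|\theta'\|\le C\sqrt{m\Lambda}(\sqrt{v'}+\rho)$.

Append the real and imaginary parts of all these matrices to $H$. In the new columns, the vector $G\theta'$ has coefficients $(\theta',i\theta')$. Their squares sum to zero, so the coefficient of $y$ is unchanged. Thus $c+G\theta'$ lies in the enlarged slice of radius $\rho+\sqrt2\|\theta'\|$, which proves (B.4).

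*Step 3: iteration.* Apply Step 2 a total of $q=\lceil1/\eta\rceil\le2\sqrt{\log d}$ times, with $A=d^{5/(3q)}\le d^{2\eta}$. This takes $v_0=d^{-4}$ to $v_q=d^{-2/3}$. The number of columns never exceeds $m+Cqm^3\log(1/\epsilon)$, so one moderate $B\ge\rho_0/\sqrt{v_0}$ serves at all stages.

The ratios $\kappa_j=\rho_j/\sqrt{v_j}$ satisfy $\kappa_{j+1}=B(A+\kappa_j)$. By induction,
$$\kappa_j\le A(2B)^{j+1}\le d^{C\eta}\qquad(j\le q).$$
All radii are therefore at most $d^{-1/3+C\eta}\le1/2$. The total failure probability is at most $(3q+2)\epsilon\le C(\log d)^{-3/2}$. ∎

## Appendix III: Proof of Proposition IV.2

We bound $p(Z)J_f(X)$ from below and $p(Z|Y)J_f(X)$ from above. Take $v,\rho,N$ from Proposition IV.1. Put $U=[\,X_v\ \ H\,]$ and $S(U)=S_\rho(X_v,H)$, and keep $\epsilon,F,\Omega$ from Appendix II. The first lemma uses the section argument of quantitative Sard theory [15].

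**Lemma C.1.** *The volume of $S(U)$ is at most*
$$w(U):=(Nd)^{CN^4}\sup_{\|\theta\|\le\rho}\|\Omega(u(\theta))\| .$$

*Proof:* For each $z\in S(U)$, choose its lexicographically first preimage under $F$ in the compact set $\{u(\theta):\|\theta\|\le\rho\}\subset\mathbb R^{2N+2}$. By (F1), the chosen points form a set $\Gamma$ of complexity at most $(Nd)^{CN^3}$. Since $F$ maps $\Gamma$ injectively into $\mathbb R^m$, we have $\dim\Gamma\le m$.

Project $\Gamma$ onto any $m$ real coordinates. Almost every fiber is finite, and by (F2) it has at most $(Nd)^{CN^4}$ points. Also $\Gamma\subset[-2,2]^{2N+2}$. Summing over the projections bounds the $m$-dimensional measure of $\Gamma$ by $(Nd)^{CN^4}$.

Let $t_1,\dots,t_m$ be tangent vectors to $\Gamma$ at $u$, orthonormal in $\mathbb R^{2N+2}$. Since $u^Tu=1$ on $\Gamma$, we have $u^Tt_i=0$ and $\|u\|\ge1$. The Cauchy–Binet formula and Hadamard's inequality give
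$$\|u\|\,\big|\det\big(F'(u)[t_1\cdots t_m]\big)\big|=\Big|\det\Big(\begin{bmatrix}u^T\\F'(u)\end{bmatrix}\Big[\tfrac{\bar u}{\|u\|}\ \ t_1\cdots t_m\Big]\Big)\Big|\le\|\Omega(u)\| .$$
The area formula completes the proof. ∎

We next compare $w(U)$ with $J_f(X)$, using three estimates.

- By (B.3), the expected logarithm of $\sup\|\Omega(u(\theta))\|/\|\Omega(e_0)\|$ is at most $d^{2/3+C\eta}$.
- By (B.2), $\mathrm E[\|\Omega(e_0)\|^2\mid X_v]\le N^mJ_f(X_v)^2$.
- Lemma B.1 with $N=1$ and radius $\sqrt{2v}$, applied to the minors of $f'(u_0X+u_1\xi)$, gives $\mathrm E\log^+(J_f(X_v)/J_f(X))\le d^{2/3+C\eta}$.

By Markov's inequality, except with probability $3\epsilon$,
$$w(U)\le e^{\Lambda_1}J_f(X),\qquad\Lambda_1=d^{2/3+C\eta}.$$

Apply Theorem III.1 in dimension $m+1$, to the hash $(Z,J_f(X))$ and the sets
$$S(U)\times[\,e^{-\Lambda_1}w(U),\infty).$$
Here $\Lambda\le d^{2/3+C\eta}$. Let $U'$ be an independent copy of $U$. By Proposition IV.1, except with probability $C(\log d)^{-3/2}$ over $X$,
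$$\Pr\big[Z\in S(U'),\ w(U')\le e^{\Lambda_1}J_f(X)\ \big|\ X\big]\ge e^{-\Lambda}.$$

Define $h(z)=\mathrm E[1\{z\in S(U')\}/w(U')]$. The last display implies $h(Z)J_f(X)\ge e^{-\Lambda-\Lambda_1}$. By Lemma C.1, $\int h\le1$, so $\Pr[p(Z)<\epsilon h(Z)]\le\epsilon$. Therefore, except with probability $C(\log d)^{-3/2}$,
$$p(Z)J_f(X)\ge\epsilon\,e^{-\Lambda-\Lambda_1}. \tag{C.1}$$

The upper bound uses Kane's random circle argument [7] in codimension $m$.

**Lemma C.2.** *Let $g:\mathbb R^n\to\mathbb R^m$ be regular of degree at most $d$, and let $p_g$ be the density of $g(X)$. Then $\mathrm E[p_g(g(X))J_g(X)]\le d^m$.*

*Proof:* Let $G\in\mathbb R^{n\times(m+1)}$ be standard Gaussian, and define $\Phi(u)=g(Gu)$ on the unit sphere $\mathbb S^m$. By Bézout's theorem, each value has at most $2d^m$ nondegenerate preimages. The area formula gives
$$\int_{\mathbb S^m}p_g(\Phi(u))\,|\det\Phi'(u)|\,du\le2d^m .$$
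For fixed $u$, the vector $Gu$ and the restriction of $G$ to $u^\perp$ are independent standard Gaussians. The expectation of the left side is thus $\mathrm E[p_g(g(X))J_g(X)]$ times $\operatorname{vol}(\mathbb S^m)\,\mathrm E|\det G_m|$, where $G_m$ is an $m\times m$ standard Gaussian matrix. This factor equals $2(2\pi)^{m/2}\ge2$. ∎

Given $Y$, we have $X=\mathrm E[X|Y]+\operatorname{diag}((1+s_i)^{-1/2})\,\xi$ with $\xi$ standard Gaussian. So $Z=g(\xi)$ for a regular polynomial map $g$ of degree at most $d$. The scaling multiplies each minor of $f'$ by at least $e^{-\mathcal C_m}$, and hence $J_g(\xi)\ge e^{-\mathcal C_m}J_f(X)$. By Lemma C.2 and Markov's inequality, except with probability $\epsilon$,
$$p(Z|Y)J_f(X)\le d^me^{\mathcal C_m}/\epsilon . \tag{C.2}$$

Dividing (C.2) by (C.1) gives $p(Z|Y)\le Tp(Z)$. The total failure probability is at most $C(\log d)^{-3/2}\le1/\log d$. ∎

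## Appendix IV: Proof of Theorem IV.2

Take all $s_i=s$, and split the codeword into $m$ blocks of length $k$. Each hash value will encode the positions of the unusually large coordinates in one block. Such positions are used as messages in [16]. The approximation below combines Chebyshev polynomials with majority amplification in the standard way. Implied constants may depend on $\delta$.

*The typical event.* Let $t$ be large and $k=\lceil M_0/Q(t)\rceil$, where $Q$ is the Gaussian tail function. As $t\to\infty$, we have $kQ(t+a/t)\to M_0e^{-a}$ for fixed $a\ge0$, and $kQ(3t)\to0$. We can therefore fix constants $M_0$, $M$ and $0<a<b$ such that, for large $t$, a block has the following two properties with probability at least $1-\delta/8$:

- All its coordinates lie in $I_0\cup I_1$, where $I_0=[-3t,t]$ and $I_1=[t+a/t,\ t+b/t]$.
- Between $1$ and $M$ of its coordinates lie in $I_1$.

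*The hash.* Choose positive integers $c_1,\dots,c_k\le(k+1)^{2M}+1$ such that distinct sets of at most $M$ indices have distinct sums. This can be done greedily, since each new integer need only avoid the differences of two earlier such sums. Note that $\log\sum_jc_j=O(t^2)$.

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil t\rceil$. For $u\ge0$, it satisfies
$$1+\ell^2u\le T_\ell(1+u)\le\cosh(\ell\sqrt{2u}).$$
Hence $T_\ell((x+t)/(2t))$ maps $I_0$ into $[-1,1]$ and $I_1$ into $[1+a/2,\cosh(2\sqrt b)]$. By the Weierstrass theorem, a polynomial independent of $t$ maps these two intervals into $[0,1/4]$ and $[3/4,1]$, respectively.

Compose these two maps with the polynomial $u\mapsto\Pr[\mathrm{Bin}(\ell',u)>\ell'/2]$. By Hoeffding's inequality, the result $P$ is within $e^{-\ell'/8}$ of $0$ on $I_0$ and of $1$ on $I_1$. Choose $\ell'=O(t^2)$ so that $e^{-\ell'/8}\sum_jc_j<1/2$.

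The hash of the block is $\sum_jc_jP(X_j)$, which has degree $O(t^3)$. On the typical event, rounding it to the nearest integer identifies the coordinates in $I_1$. Let $\hat\jmath$ be the first position decoded in this way, or $1$ if decoding fails.

*The detector.* Put $\sigma=\sqrt{s/(1+s)}$. A block of a codeword *passes* if $Y_{\hat\jmath}/\sqrt{1+s}>\sigma t/2$. A codeword is accepted if at least half of its blocks pass. The detector outputs the accepted codeword if there is exactly one.

For the transmitted codeword and large $t$, each block fails with probability at most $\delta/4$. By Markov's inequality, this codeword is rejected with probability at most $\delta/2$.

For any other codeword, the blocks pass independently, each with probability $Q(\sigma t/2)\le e^{-\sigma^2t^2/8}$. Therefore
$$P_e\le\delta/2+L\,2^m e^{-m\sigma^2t^2/16}.$$
Take $t$ to be a small constant multiple of $d^{1/3}$, so that the degree is at most $d$. Then $P_e\le\delta$ for $L=\lceil\exp(cmd^{2/3})\rceil$, provided that $c$ is small and $d$ is large in terms of $s$ and $\delta$. ∎

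## References

[1] O. Özyeşil, M. K. Mıhçak and Y. Altuğ, "On detection with partial information in the Gaussian setup," arXiv:0910.5261.

[2] Y. Altuğ, M. K. Mıhçak, O. Özyeşil and V. Monga, "Reliable communications with asymmetric codebooks: An information theoretic analysis of robust signal hashing," arXiv:0809.1910.

[3] E. Tuncel, "Capacity/storage tradeoff in high-dimensional identification systems," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] N. Merhav, "Reliability of universal decoding based on vector-quantized codewords," arXiv:1609.08868.

[5] D. Krieg, E. Novak and M. Ullrich, "How many continuous measurements are needed to learn a vector?," arXiv:2412.06468.

[6] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[7] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomials," arXiv:0912.2709.

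[8] E. Kosov and A. Zhukova, "Nondegeneracy and regularity of polynomial pushforwards," arXiv:2608.01516.

[9] B. Klartag, "Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets," arXiv:1702.02315.

[10] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006, Chapters 5, 7 and 14.

[11] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[12] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[13] H. Alexander, B. A. Taylor and J. L. Ullman, "Areas of projections of analytic sets," *Invent. Math.*, vol. 16, 1972.

[14] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[15] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.

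[16] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, vol. 65, 2019.
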